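# Regular perturbations of nonconvex constrained optimal control problems driven by irregular signals

Claude

*Autonomous unpublished manuscript*

**Summary**

This article studies the cost of neglecting terms of magnitude $\varepsilon$ in an optimal control problem without convexity. The nominal data are $C^2$ and the control set is any compact set. The problem depends on an exogenous signal known in advance, such as a price or a driving cycle. The signal is assumed to be irregular, for example a fractional Brownian path of any Hurst index, and to enter the Hamiltonian through a twist condition. Then, almost surely and for almost every initial state, the nominal problem has a unique solution, which loses at most $K\varepsilon^2$ under all Lipschitz perturbations. The bound covers neglected states and re-optimizing feedback, and it also holds in the mean over initial states. With state constraints, a fractional Brownian price of index below $1/2$ on the state and the control gives the open-loop bound for almost every constraint level, once the constraints are shifted by the $O(\varepsilon)$ displacement that the perturbation causes. No constraint qualification is needed. An example shows that the loss can be of order $\varepsilon$ for an open set of $C^2$ signals.

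**KEYWORDS**

input constraints, nonconvex optimal control, regular perturbations, regularization by noise, state constraints

## 1 | INTRODUCTION

An optimal control problem (OCP) is usually solved on a simplified model, from which small terms and sometimes whole states have been removed. The usual justification is a quadratic law: an error of size $\varepsilon$ in the model costs only $K\varepsilon^2$ in performance. The law is classical without constraints [1]. Maamria, Chaplais, Sciarretta and Petit [2] proved it under input constraints and estimated $K$ from the nominal solution. They assume a convex control set, unique solutions, and a Hamiltonian that is convex in the state and the control together. They leave state constraints open.

Many problems for which simplification matters do not meet these hypotheses. An engine can be switched off, gears are discrete, and consumption maps are not convex. Results that relax global convexity assume, in its place, that the nominal solution is nondegenerate. They require a coercive second variation [3] or growth of the switching function [4, 5], and, with state constraints, an independence condition as well [6, 7]. Bounds for feedback rely on a linear quadratic structure [8], on assumed sensitivity estimates [9], or on $C^2$ value functions [10]. Some hypothesis is necessary, because a singular arc can make the loss linear in $\varepsilon$, and singular arcs survive smooth changes of the data.

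In this article, nondegeneracy is deduced from the operating conditions. The main observation is that an irregular exogenous signal does the work of the strengthened Legendre–Clebsch condition. The minimized Hamiltonian may have arbitrary kinks, but the signal cannot stay near them, whatever the state and the costate do. This gives an integrated Legendre–Clebsch inequality for any compact control set, any number of inputs, and any smooth dependence on the control. The quadratic law follows for almost every initial state. If the signal is rougher than Brownian motion, the inequality also holds along costates of bounded variation, which gives access to state constraints.

Several ingredients have precedents. Generic second-order conditions go back to Spingarn and Rockafellar [11] in finite dimension, and generic well-posedness of variational problems, without a rate, is studied in [12]. Semiconcavity of the value function is a standard tool [13], and the oscillation of the gradient of a convex function is averaged in a similar way in [14]. Exactness of a penalty at almost every constraint level is Clarke's calmness argument [15]. Regularization of differential equations by irregular paths is developed in [16, 17]. The closest precedent for the central estimate is the theorem of Bass and Burdzy [18] that Brownian local times are bounded over Hölder curves of exponent above $1/2$; see also [19]. The estimate below replaces their single moving point by the curvature measure of a minimized Hamiltonian, in any dimension.

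Section 2 states the problem and the two theorems. Section 3 collects preliminary estimates, and Section 4 proves the theorems. Section 5 explains how to bound $K$ from the nominal problem. Section 6 gives examples, and Section 7 concludes. Technical proofs are in the appendices.

## 2 | PROBLEM FORMULATION AND MAIN RESULTS

Let $U\subset\mathbb R^m$ be nonempty and compact, and let $\mathcal B\subset\mathbb R^n$ be a ball. A control is a measurable map $u:[0,T]\to U$. The signal $w:[0,T]\to\mathbb R^d$ is continuous and known in advance. For $\varepsilon\in[0,1]$, the problem $\mathrm{OCP}_\varepsilon$ is to minimize

$$J_\varepsilon(u)=\int_0^T\big[L_0(t,x,u,w(t))+\varepsilon L_1(t,x,\theta,u)\big]dt+\varphi_0(x(T))+\varepsilon\varphi_1(x(T),\theta(T)) \tag{1}$$

subject to

$$\dot x=f_0(t,x,u,w(t))+\varepsilon f_1(t,x,\theta,u),\qquad \dot\theta=f_2(t,x,\theta,u), \tag{2}$$

with $x(0)=X_0\in\mathcal B$ and $\theta(0)=0$. The state $\theta\in\mathbb R^k$ is absent from the nominal problem $\mathrm{OCP}_0$. We write $x^u_\varepsilon$ for the solution of (2), and $x^u=x^u_0$.

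**Assumption 1** (Data). The functions $f_0,L_0,\varphi_0$ are $C^2$. The growth of $f_0$ in $x$ is at most linear, uniformly for bounded $(u,w)$. A *perturbation* is a tuple $(f_1,f_2,L_1,\varphi_1)$ of locally bounded functions, measurable in $t$ and $\Lambda_1$-Lipschitz in $(x,\theta,u)$, with $|f_1|\le\Lambda_1$. The number $\Lambda_1$ is fixed and $k$ is arbitrary.

A *nominal strategy* uses times $0=t_0<t_1<\dots<t_l=T$. At each $t_i<T$ it measures $x(t_i)$, chooses any solution of the nominal problem on $[t_i,T]$, and applies it to (2) until $t_{i+1}$. The case $l=1$ is open-loop control. If $\hat u$ is the applied control, the worst-case suboptimality is

$$\Delta J(X_0,\varepsilon)=\sup\Big[J_\varepsilon(\hat u)-\inf_uJ_\varepsilon(u)\Big],$$

where the supremum runs over all perturbations and all nominal strategies.

With $z=(x,p)$, the nominal Hamiltonian is

$$H_0(t,z,u,w)=L_0(t,x,u,w)+p^Tf_0(t,x,u,w).$$

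A relaxed control takes its values among probability measures on $U$. The relaxed nominal problem has a solution. By the minimum principle, each solution is concentrated for almost every $t$ on the minimizers of $H_0(t,z(t),\cdot,w(t))$, where $z$ is its state and costate [20]. We call $z$ a *nominal extremal* if its initial time and state can be reached from $\mathcal B$ by a system (2).

We use either Assumption 2 alone, or Assumptions 3 and 4 together.

**Assumption 2** (Legendre–Clebsch condition). The set $U$ is convex. There is $\beta>0$ such that $\partial_{uu}H_0(t,z(t),u,w(t))\ge\beta I$ for all $u\in U$, along all nominal extremals.

**Assumption 3** (Irregular signal). The signal is a process adapted to a filtration $(\mathcal F_t)$. There are $\sigma>0$ and $\alpha,\eta\in(0,1)$, with $\alpha+1/\eta>2$, such that:

- the paths are almost surely $\alpha$-Hölder;
- for $t'<t$, the law of $w(t)$ given $\mathcal F_{t'}$ is a mixture of Gaussian laws with covariance $\sigma^2(t-t')^{2\eta}I$.

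**Assumption 4** (Twist condition). Almost surely there is $\gamma>0$ such that, along all nominal extremals,

$$\big|\partial_wH_0(t,z(t),u,w(t))-\partial_wH_0(t,z(t),u',w(t))\big|\ge\gamma|u-u'|\qquad\forall u,u'\in U. \tag{3}$$

*Remark 1.* Fractional Brownian motion with any Hurst index $\eta\in(0,1)$ satisfies Assumption 3. The second property follows from its moving average representation [21], and $\alpha$ can be taken close to $\eta$ because $\eta+1/\eta>2$. One may multiply it by any positive number and add any fixed Lipschitz function. Assumption 4 holds for every model in which the signal appears only as a price $w^Tu$ in the cost.

**Theorem 1** (Input constraints). *Let Assumption 1 hold, together with either Assumption 2 or Assumptions 3 and 4. In the second case, the conclusions hold almost surely.*

*All nominal problems met by a nominal strategy have ordinary (not relaxed) solutions. There are a finite constant $C_w$ and a function $K:\mathcal B\to(0,\infty]$, both depending on the signal, such that*

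$$\operatorname{meas}\{X_0\in\mathcal B:K(X_0)>\lambda\}\le C_w/\lambda\qquad\forall\lambda>0, \tag{4}$$

*and the following statements hold.*

*(i) If $K(X_0)<\infty$, the nominal solution $u_0$ is unique, and every control $u$ satisfies*

$$\|u-u_0\|_{L^1}^2\le K(X_0)\,[J_0(u)-J_0(u_0)].$$

*(ii) $\Delta J(X_0,\varepsilon)\le K(X_0)\,\varepsilon^2$ for all $\varepsilon\in(0,1]$.*

*(iii) $\int_{\mathcal B}\Delta J(X_0,\varepsilon)\,dX_0\le C_w\,\varepsilon^2$ for all $\varepsilon\in(0,1]$, in the sense of the upper integral.*

For state constraints, let $g_i(t,x)$ be finitely many $C^2$ functions, and let $\mathcal T_i\subset[0,T]$ be nonempty closed sets. The choices $\mathcal T_i=[0,T]$ and $\mathcal T_i=\{T\}$ give path and terminal constraints. Define

$$\mathcal G(u)=\max_i\max_{t\in\mathcal T_i}g_i(t,x^u(t)).$$

**Theorem 2** (State constraints). *Let Assumption 1 hold and fix any $X_0$. Suppose that $f_0$ does not depend on $w$ and that*

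$$L_0=\bar L(t,x,u)+w_1^Tx+w_2^Tu,$$

*where $w=(w_1,w_2)$ is a positive multiple of a fractional Brownian motion in $\mathbb R^{n+m}$ of index $\eta<1/2$. Almost surely, for almost every level $s>\inf\mathcal G$, the problem $\min\{J_0(u):\mathcal G(u)\le s\}$ has a unique solution $u_0$, and there are finite $K$ and $M$ with the following properties.*

*(i) Every control $u$ satisfies*

$$\|u-u_0\|_{L^1}^2\le K\big[J_0(u)-J_0(u_0)+M(\mathcal G(u)-s)^+\big].$$

*(ii) For every perturbation and every $\varepsilon\in[0,1]$, the displacement $\delta g_i(t)=g_i(t,x_\varepsilon^{u_0}(t))-g_i(t,x^{u_0}(t))$ is at most $K\varepsilon$ in absolute value, and*

$$J_\varepsilon(u_0)\le\inf\big\{J_\varepsilon(u):\ g_i(t,x^u_\varepsilon(t))\le s+\delta g_i(t)\ \ \forall i,\ \forall t\in\mathcal T_i\big\}+K\varepsilon^2. \tag{5}$$

*Without state constraints, the same conclusions hold for every $\eta\in(0,1)$.*

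*Remark 2.* The control $u_0$ satisfies the constraints in (5). If the perturbation does not move the constrained variables, for instance if $f_1=0$, then $\delta g_i=0$ and (5) is the quadratic law for the original constraints. Nothing is assumed about the order of the constraints, their independence, or their contact sets.

## 3 | PRELIMINARY RESULTS

Fix an integer bound on $|w|$. All the trajectories under consideration then stay in a compact set. After a cutoff outside a neighborhood of this set, we may assume that $f_0,L_0,\varphi_0$ have compact support. Only countably many cutoffs are needed, so almost sure statements are not affected. The letter $C$ denotes constants that may change from line to line. We write $\|\cdot\|_1$ for the $L^1$ norm and often omit the arguments $t$ and $w(t)$.

For a control $u$, let $z^u=(x^u,p^u)$, where $-\dot p^u=\partial_xH_0(z^u,u)$ and $p^u(T)=\nabla\varphi_0(x^u(T))$. These curves and their relaxed counterparts are bounded and uniformly Lipschitz.

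**Proposition 1** (Expansions). *The following estimates hold uniformly over all controls $u,v$ and all perturbations.*

*(a) One has $\|z^u-z^v\|_\infty\le C\|u-v\|_1$ and*

$$|z^u(t)-z^v(t)|\le C\big(|p^u(0)-p^v(0)|+\|u-v\|_{L^1(0,t)}\big).$$

*(b) Let $\pi$ be a finite $\mathbb R^n$-valued measure, let $\delta x=x^u-x^v$, and let*

$$p(t)=\nabla\varphi_0(x^v(T))+\int_t^T\partial_xH_0(x^v,p,v)\,dt'+\pi([t,T]).$$

*Then*

$$\Big|J_0(u)-J_0(v)+\int\delta x^Td\pi-\int_0^T\big[H_0(x^v,p,u)-H_0(x^v,p,v)\big]dt\Big|\le C(1+\|p\|_\infty)\|\delta x\|_\infty\|u-v\|_1.$$

*(c) The gradient of $J_0(u)$ with respect to $X_0$ is $p^u(0)$. It is bounded and Lipschitz in $X_0$.*

*(d) Let $J^\zeta$ be the nominal cost when $\zeta(t)$ is added to $f_0$. If $|\zeta|,|\zeta'|\le\Lambda_1\varepsilon$, then*

$$\Big|J^{\zeta'}(u)-J^\zeta(u)-\int_0^T(p^u)^T(\zeta'-\zeta)\,dt\Big|\le C\varepsilon\|\zeta'-\zeta\|_1.$$

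*(e) Let $Q(u)$ be either $J_\varepsilon(u)-J_0(u)$ or $g_i(t,x^u_\varepsilon(t))-g_i(t,x^u(t))$. Then*

$$|Q(u)-Q(v)|\le C\varepsilon(\|u-v\|_1+\varepsilon).$$

*Proof.* See Appendix A. ∎

Let $G_r$ be the centered Gaussian density with covariance $r^2I$. The next lemma will be applied both to the minimized Hamiltonian and to the value function.

**Lemma 1** (Curvature of a minimum). *Let $F=\inf_iF_i$ be a Lipschitz function on $\mathbb R^d$, where the $F_i$ have $\Lambda$-Lipschitz gradients. Let $\nu\ge0$ be the distributional Laplacian of the convex function $\frac\Lambda2|\cdot|^2-F$, and let $\mu_r=G_r*\nu$. Suppose that $F_j(w)=F(w)$. Then, for all $r>0$, all $|e|\le r$ and all $i$,*

$$0\le F(w)+\nabla F_j(w)^Te+\tfrac\Lambda2|e|^2-F(w+e)\le5r^2\mu_r(w), \tag{6}$$

$$r\,|\nabla F_i(w)-\nabla F_j(w)|\le F_i(w)-F(w)+5r^2\mu_r(w). \tag{7}$$

*If $r\le\rho$ and $E$ is a Borel subset of the closed ball $\bar B(w,\rho)$, then*

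$$\sup\,G_r*(\nu|_E)\le C\,\frac\rho r\,\mu_{4\rho}(w), \tag{8}$$

*where $C$ depends only on $d$.*

*Proof.* See Appendix B. ∎

Comparing the kernels, and using the Lipschitz bound on $F$, also gives

$$\mu_r\le2^d\mu_R\quad(r\le R\le2r),\qquad \mu_r\le C(1+1/r). \tag{9}$$

A *modulus* is a nondecreasing function $\omega:(0,T]\to(0,\infty)$ that tends to $0$ at $0$. A curve $z$ satisfies the *integrated Legendre–Clebsch inequality* with modulus $\omega$ if

$$\|u-u_0\|_{L^1(I)}^2\le\omega(|I|)\int_I\big[H_0(z(t),u(t))-H_0(z(t),u_0(t))\big]dt \tag{10}$$

for every interval $I$ in its domain, every control $u$, and every control $u_0$ that minimizes $H_0(z(t),\cdot)$ almost everywhere.

If (10) holds, any two measurable selections of the set of minimizers agree almost everywhere. This set is therefore a singleton for almost every $t$, and a relaxed control concentrated on it is an ordinary control.

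Under Assumption 2, the integrand in (10) is at least $\frac\beta2|u-u_0|^2$. The Cauchy–Schwarz inequality then gives (10) along all nominal extremals, with $\omega(|I|)=2|I|/\beta$.

## 4 | PROOF OF THE MAIN RESULTS

The central step is to obtain (10) from the signal. Since the optimal trajectory depends on the whole future of $w$, we prove the inequality for all curves simultaneously.

**Proposition 2.** *Let Assumptions 1 and 3 hold, and let $Z\subset\mathbb R^{2n}$ be a closed ball. Almost surely, for all $\gamma,\Theta>0$, there is a modulus $\omega$ such that (10) holds for every curve $z$ with values in $Z$ that satisfies (3) and one of the following conditions:*

*(a) $z$ is $\Theta$-Lipschitz;*

*(b) $z$ has total variation at most $\Theta$, and $\eta<1/2$.*

Section 4.1 proves this proposition. Sections 4.2 and 4.3 deduce Theorem 1, and Section 4.4 deduces Theorem 2.

### 4.1 | Upper bound on the curvature met along a curve

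Write $y=(t,z)\in Y=[0,T]\times Z$, and let $\Lambda$ bound the second derivative of $H_0$ for $y\in Y$. Apply Lemma 1 to

$$h(y,\cdot)=\min_{u\in U}H_0(y,u,\cdot).$$

This defines measures $\nu^y$ and functions $\mu_r(y,\cdot)$. If the twist inequality holds at $(y,w)$ and $u_0$ is a minimizer there, then (7) gives

$$\gamma r|u-u_0|\le H_0(y,u,w)-H_0(y,u_0,w)+5r^2\mu_r(y,w). \tag{11}$$

For a curve $y(t)=(t,z(t))$, set

$$A(I)=\sup_{r>0}\int_I\mu_r(y(t),w(t))\,dt.$$

Integrating (11) and optimizing over $r$ gives (10), with $20A(I)/\gamma^2$ in place of $\omega(|I|)$. It remains to prove that $A(I)$ is finite and tends to $0$ with $|I|$, uniformly over the curves. We compare the scale $r$ with the scale $2r$, using two lemmas.

**Lemma 2** (Freezing the curve). *Suppose that the twist inequality holds at $(y,w)$ and that $|y-y'|\le r$. Let $\xi$ be a standard Gaussian vector and $R(\xi)=(2+2\Lambda/\gamma)(1+|\xi|)\,r$. Then*

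$$|\mu_r(y,w)-\mu_r(y',w)|\le C\,\frac{|y-y'|}r\;\mathbb E_\xi\Big[(1+|\xi|)^3\big(1+\mu_{R(\xi)}(y,w)\big)\Big].$$

**Lemma 3** (Doubling the scale). *There are $c,\delta_0>0$, depending only on $d$, with the following property. Let $\nu\ge0$ be a deterministic measure with $b=\sup G_{2r}*\nu<\infty$. Let $0<\delta\le\delta_0$, define $\tau$ by $\sigma\tau^\eta=r/\delta$, and let $W\subset[0,T]$ be an interval. With probability at least $1-e^{1-1/\delta}$,*

$$\int_W(G_r*\nu)(w(t))\,dt\le(1+c\delta)\int_W(G_{2r}*\nu)(w(t))\,dt+\frac{2^db\tau}{\delta^2}. \tag{12}$$

The lemmas are proved in Appendices C and D.

*Proof of Proposition 2.* Set $\bar\alpha=\alpha$ in case (a) and $\bar\alpha=0$ in case (b). In each case there is $q>0$ such that

$$\bar\alpha+(1-q)/\eta-2\ge4q.$$

For a large integer $j$, put

$$r=2^{-j},\qquad\delta=r^q,\qquad\ell=\delta r,\qquad\rho=r^{\bar\alpha},\qquad\tau=\big(r/(\sigma\delta)\big)^{1/\eta}.$$

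These choices give

$$\frac{\rho\tau}{r\ell}\le C\delta^3. \tag{13}$$

In particular, $\tau/\ell\to0$ as $j\to\infty$.

*Step 1: an event of probability one.* Apply Lemma 3 to all intervals $W$ with endpoints in $\tau\mathbb Z\cap[0,T]$, and to the following measures, where $y'$ ranges over an $\ell$-net of $Y$:

- in case (a), the restrictions of $\nu^{y'}$ to the balls $\bar B(o,3\rho)$, where $o$ ranges over a $\rho$-net of $\bar B(0,1/r)$;
- in case (b), the measures $\nu^{y'}$ themselves.

The nets can be chosen so that the number of pairs $(W,\nu)$ is at most a power of $1/r$. Each pair fails with probability at most $\exp(1-r^{-q})$. By the Borel–Cantelli lemma, almost surely all these inequalities hold for all large $j$. Fix such a path, which we may take to be $\alpha$-Hölder.

Now fix an admissible curve and an interval $I$. Below, neither the constants nor the meaning of "large $j$" depend on this choice. Define

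$$a_j=\max_{0\le i\le j}\int_I\mu_{2^{-i}}(y(t),w(t))\,dt.$$

By (9),

$$\int_I\mu_R(y(t),w(t))\,dt\le C(a_{j-1}+|I|)\qquad\forall R\ge2r. \tag{14}$$

*Step 2: windows.* We select nonoverlapping intervals $W\subset I$ with endpoints in $\tau\mathbb Z$.

In case (a), take intervals of length between $\ell/2$ and $\ell$ that cover $I$ up to a set of measure at most $2\ell$.

In case (b), split $I$ into at most $C/\ell$ intervals on whose interiors $y$ oscillates by at most $\ell$. Shrink each one to the grid, discarding it if nothing remains. The uncovered set has measure at most $C\tau/\ell$.

In both cases, (9) and (13) show that the uncovered set contributes at most $C\delta$ to $\int_I\mu_r$. For each $W$, choose a net point $y_W$ with $|y(t)-y_W|\le C\ell$ in the interior of $W$. All radii produced by Lemma 2 are at least twice the radius to which it is applied. Hence Lemma 2 and (14) give, for large $j$ and every $r'\ge r$,

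$$\sum_W\int_W\big|\mu_{r'}(y(t),w(t))-\mu_{r'}(y_W,w(t))\big|\,dt\le C\delta(1+a_{j-1}). \tag{15}$$

*Step 3: comparison on the windows.* We claim that

$$\sum_W\int_W\mu_r(y_W,w)\,dt\le(1+c\delta)\sum_W\int_W\mu_{2r}(y_W,w)\,dt+C\delta(1+a_{j-1}). \tag{16}$$

In case (b), apply (12) with $b\le C/r$. The additive errors total at most $C\tau/(r\ell\delta^2)\le C\delta$, which proves the claim.

In case (a), the oscillation of $w$ on $W$ is at most $C\ell^\alpha$, which is less than $\rho$ for large $j$. Thus there is a net point $o$ with $|w(t)-o|\le2\rho$ on $W$. Split $\nu^{y_W}$ into its restrictions to $E=\bar B(o,3\rho)$ and to the complement of $E$.

The complement is at distance at least $\rho$ from $w(t)$. At such distances $G_r\le G_{2r}$ for large $j$, because $\rho/r\to\infty$. This part of the measure therefore produces no error.

To the restriction to $E$, apply (12). For every $t\in W$ we have $E\subset\bar B(w(t),5\rho)$, so (8) gives

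$$b\le C\,\frac\rho r\,\mu_{20\rho}(y_W,w(t)).$$

Averaging over $t\in W$ and using (13), we find that the additive error is at most

$$C\,\frac{\rho\tau}{r\ell\delta^2}\int_W\mu_{20\rho}(y_W,w)\,dt\le C\delta\int_W\mu_{20\rho}(y_W,w)\,dt.$$

By (14) and (15), these errors total at most $C\delta(1+a_{j-1})$. This proves (16).

*Step 4: iteration.* Combine (16) with (15) for $r'=r$ and $r'=2r$, and add the uncovered set. For all large $j$,

$$1+a_j\le(1+C2^{-qj})(1+a_{j-1}).$$

By (9), $a_{j_1}\le C2^{j_1}|I|$. Hence, for every large $j_1$,

$$1+\sup_ja_j\le\big(1+C2^{j_1}|I|\big)\prod_{j>j_1}(1+C2^{-qj}).$$

The product is finite and tends to $1$ as $j_1\to\infty$. Therefore $\sup_ja_j$ is bounded and tends to $0$ with $|I|$, uniformly over the curves. By (14), the same is true of $A(I)$. ∎

### 4.2 | Upper bound on the control error

Under the hypotheses of Theorem 1, all nominal extremals now satisfy (10) with a common modulus. The relaxed nominal solutions are thus ordinary controls, which proves the existence statement.

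Let $V(X_0)=\inf J_0$ be the nominal value function. For $X_0\in\mathcal B$, let $u_0$ be any nominal solution, and put $D(u)=J_0(u)-V(X_0)$.

**Proposition 3.** *There is $\Gamma<\infty$, independent of $X_0$ and $u_0$, such that every control satisfies*

$$\|u-u_0\|_1\le\Gamma\big(|p^u(0)-p^{u_0}(0)|+\sqrt{D(u)}\big). \tag{17}$$

*Proof.* Divide $[0,T]$ into equal consecutive intervals $I_1,\dots,I_N$. Set

$$m_i=\|u-u_0\|_{L^1(I_i)},\qquad e_i=|p^u(0)-p^{u_0}(0)|+\sqrt{D(u)}+m_1+\dots+m_i.$$

Let $v$ equal $u_0$ on $I_i$ and $u$ elsewhere. Then $J_0(v)-J_0(u)\ge-D(u)$. Expanding around $u$ by Proposition 1(b), with $\pi=0$, gives

$$\int_{I_i}\big[H_0(z^u,u)-H_0(z^u,u_0)\big]dt\le D(u)+Cm_i^2.$$

By Proposition 1(a), $|z^u-z^{u_0}|\le Ce_i$ on $I_i$. Replacing $z^u$ by $z^{u_0}$ therefore changes the integral by at most $Ce_im_i$. Consequently,

$$\int_{I_i}\big[H_0(z^{u_0},u)-H_0(z^{u_0},u_0)\big]dt\le C_1e_i^2, \tag{18}$$

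where $C_1$ depends only on $T$ and on the bounds on the nominal data.

Choose $N$ with $\omega(T/N)\le1/(4C_1)$. Then (10) gives $m_i\le e_i/2$. Since $e_i=e_{i-1}+m_i$, it follows that $e_i\le2e_{i-1}$. This proves (17) with $\Gamma=2^N$. ∎

By Proposition 1(c), Lemma 1 applies to $V$ on $\mathbb R^n$. Denote the corresponding function $\mu_r$ by $\kappa_r$. Inequality (7) reads

$$r\,|p^u(0)-p^{u_0}(0)|\le D(u)+5r^2\kappa_r(X_0).$$

Take $r=2a\Gamma$ with $a>0$, and use $a\Gamma\sqrt D\le(D+a^2\Gamma^2)/2$. Then (17) becomes

$$a\|u-u_0\|_1\le D(u)+\Omega(a),\qquad\Omega(a)=a^2\Gamma^2\big(1+10\kappa_{2a\Gamma}(X_0)\big). \tag{19}$$

After the cutoff, $V$ is semiconcave and has compact support, so its Laplacian is a finite measure. Hence $\kappa_r\le C+G_r*\bar\nu$ for a finite positive measure $\bar\nu$. Set $\kappa^*=\sup_r\kappa_r$. Integration, and the weak-type inequality for the Gaussian maximal function of a finite measure [22, Chapters I and III], give

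$$\sup_{r>0}\int_{\mathcal B}\kappa_r\,dX_0\le C,\qquad\operatorname{meas}\{X_0\in\mathcal B:\kappa^*>\lambda\}\le C/\lambda. \tag{20}$$

Optimizing (19) over $a$ yields

$$\|u-u_0\|_1^2\le4\Gamma^2(1+10\kappa^*)D(u).$$

This gives Theorem 1(i) for the function $K$ defined below.

### 4.3 | Upper bound on $\Delta J$

Fix a perturbation and a nominal strategy. Let $\zeta(t)$ be the value of $\varepsilon f_1$ along the resulting trajectory, and let $\zeta_i=\zeta\mathbf 1_{[0,t_i]}$. Let $v_i$ equal the applied control before $t_i$, and the plan computed at $t_i$ afterwards. Thus $v_0=u_0$ is a nominal solution and $v_{l-1}=\hat u$. Put $R=\max_i\|v_i-u_0\|_1$.

The controls $v_i$ and $v_{i-1}$ agree before $t_i$, and the plan computed at $t_i$ is optimal. By Proposition 1(a) and (d),

$$J^{\zeta_i}(v_i)\le J^{\zeta_i}(v_{i-1})\le J^{\zeta_{i-1}}(v_{i-1})+\int_{t_{i-1}}^{t_i}(p^{u_0})^T\zeta\,dt+C\varepsilon(R+\varepsilon)(t_i-t_{i-1}).$$

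The same estimates give

$$J^{\zeta_i}(v_i)\ge J_0(v_i)+\int_0^{t_i}(p^{u_0})^T\zeta\,dt-C\varepsilon(R+\varepsilon).$$

Sum the first inequality and compare with the second. The first-order terms cancel, leaving

$$D(v_i)\le C_2\varepsilon(R+\varepsilon)\qquad\text{for all }i. \tag{21}$$

We take $C_2$ large enough to serve in Proposition 1(e) as well.

Put $a=2C_2\varepsilon$. Applying (19) to the control $v_i$ that attains $R$ gives $aR\le a\varepsilon+2\Omega(a)$. For any control $u$, Proposition 1(e), (19) and (21) now give

$$\begin{aligned}J_\varepsilon(\hat u)-J_\varepsilon(u)&\le D(\hat u)-D(u)+C_2\varepsilon\big(R+\|u-u_0\|_1+\varepsilon\big)\\&\le a(R+\varepsilon)+\Omega(a)\le2a\varepsilon+3\Omega(a).\end{aligned}$$

The last bound does not depend on the perturbation or on the strategy. Therefore

$$\Delta J(X_0,\varepsilon)\le C\Gamma^2\big(1+\kappa_{4C_2\Gamma\varepsilon}(X_0)\big)\varepsilon^2.$$

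Set $K=C\Gamma^2(1+\kappa^*)$ with $C$ large enough. Statement (ii) follows, and (20) gives (4) and (iii). Theorem 1 is proved. ∎

### 4.4 | Upper bound under state constraints

We turn to Theorem 2. Condition (3) holds along every trajectory with $\gamma=1$. Fix a level $s$ and an integer $M$, and consider the penalized cost

$$\tilde J(u)=J_0(u)+M(\mathcal G(u)-s)^+.$$

*Step 1: the penalized problem has an ordinary solution.* A relaxed minimizer exists; let $x^*$ be its state. The penalty is a convex Lipschitz functional of the continuous function $g(\cdot,x(\cdot))$. The minimum principle provides a subgradient $\lambda$ of this functional at $g(\cdot,x^*)$, which is a vector measure of mass at most $M$, with the following property. The minimizer is concentrated on the minimizers of $H_0(x^*,p,\cdot)$, where $p$ is defined as in Proposition 1(b) with $d\pi=\partial_xg(t,x^*)^Td\lambda$.

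No qualification is needed here. The derivative of $\tilde J$ toward any relaxed control is nonnegative. It is the maximum, over the weak* compact set of subgradients, of an expression that is affine in the control and in the subgradient. The minimax theorem selects one subgradient for all controls.

The curve $(x^*,p)$ has bounded variation. By Proposition 2(b), applied to countably many balls $Z$, it almost surely satisfies (10). Hence the minimizer is an ordinary control $u_0$.

Put $\tilde D(u)=\tilde J(u)-\tilde J(u_0)$. The subgradient inequality, Taylor's formula for $g$, and Proposition 1(b) give

$$S(u):=\int_0^T\big[H_0(x^*,p,u)-H_0(x^*,p,u_0)\big]dt\le\tilde D(u)+C\|x^u-x^*\|_\infty\|u-u_0\|_1. \tag{22}$$

*Step 2: growth of the moments of the state.* Fix $\psi\in C_c^\infty((0,T);\mathbb R^n)$. Let $F(a)$ be the relaxed minimum of $\tilde J$ when $w_1$ is replaced by $w_1+a\psi$. This function is Lipschitz, and it is an infimum of affine functions with slopes $\int\psi^Tx^udt$. The measure $-F''$ is finite, so its Gaussian maximal function is finite at almost every $a$.

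Let $\mathcal E$ be the set of paths for which this maximal function is infinite at $a=0$. It is a Borel set, jointly in $(w,s)$, because $F$ depends continuously on $(a,w,s)$. It meets each line of direction $(\psi,0)$ in a null set. By Fubini's theorem, some translate of $w$ in this direction avoids $\mathcal E$ almost surely.

Smooth functions with compact support in $(0,T)$ belong to the Cameron–Martin space of fractional Brownian motion [23], so such translations preserve null sets. Thus $\mathbb P(w\in\mathcal E)=0$. Optimizing (7) over $r$, with $\Lambda=0$, shows that almost surely

$$\Big|\int_0^T\psi^T(x^u-x^*)\,dt\Big|^2\le K_\psi\tilde D(u)\qquad\forall u, \tag{23}$$

with $K_\psi<\infty$. We use (23) for a countable family of functions $\psi$ that is dense in $L^2$.

*Step 3: growth of the control.* Suppose that there are controls $u_k$ with $R_k=\|u_k-u_0\|_1>0$ and $\tilde D(u_k)/R_k^2\to0$. The functions $\chi_k=(x^{u_k}-x^*)/R_k$ are uniformly bounded, so (22) gives $S(u_k)\le CR_k^2$. By (10),

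$$\|u_k-u_0\|_{L^1(I)}\le C\sqrt{\omega(|I|)}\,R_k\qquad\text{for every interval }I.$$

The state equation then shows that the $\chi_k$ are equicontinuous. By (23), their only possible uniform limit is zero. Hence $\|\chi_k\|_\infty\to0$, and (22) improves to $S(u_k)=o(R_k^2)$. This contradicts $R_k^2\le\omega(T)S(u_k)$. There is therefore $K_0<\infty$ such that

$$\|u-u_0\|_1^2\le K_0\tilde D(u)\qquad\forall u. \tag{24}$$

By Fubini's theorem, almost surely (24) holds for almost every $s$ and all integers $M$.

*Step 4: the penalty is exact.* The value $\bar V(s)$ of the relaxed constrained problem is bounded and nonincreasing for $s>\inf\mathcal G$. It is thus differentiable at almost every such $s$. At a point of differentiability there is $M_0$ with

$$\bar V(s')\ge\bar V(s)-M_0(s'-s)\qquad\forall s'>s.$$

For an integer $M>M_0$, every minimizer of $\tilde J$ is feasible. Then (24) proves existence, uniqueness and statement (i).

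*Step 5: the perturbed problem.* Gronwall's lemma gives $|\delta g_i|\le C\varepsilon$. Let $u$ satisfy the constraints in (5), and put $R=\|u-u_0\|_1$. By Proposition 1(e),

$$(\mathcal G(u)-s)^+\le C\varepsilon(R+\varepsilon).$$

Using (24), and Proposition 1(e) for the cost, we obtain

$$J_\varepsilon(u_0)-J_\varepsilon(u)\le C(1+M)\,\varepsilon(R+\varepsilon)-R^2/K_0\le K\varepsilon^2.$$

Without state constraints, take $M=0$. The costate is then Lipschitz, and Proposition 2(a) applies for every $\eta\in(0,1)$. Theorem 2 is proved. ∎

## 5 | ESTIMATION OF $K$

Under input constraints, the proof gives a certificate for a given signal and a given initial state. The certificate is deterministic and does not require solving the perturbed problem.

1. Step 1: Solve the nominal problem for $u_0$ and $z=(x,p)$. Evaluate $C_1$ and $C_2$, and the Lipschitz constant $\Lambda$ of Proposition 1(c), from the bounds on the data.

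2. Step 2: Find a division of $[0,T]$ into $N$ intervals $I$ such that, for all $r>0$,
$$\int_I\max_{u\in U}\big[r|u-u_0(t)|-H_0(z(t),u)+H_0(z(t),u_0(t))\big]dt\le\frac{r^2}{16C_1}.$$
This gives (10) on each interval with the factor $1/(4C_1)$, and hence (17) with $\Gamma=2^N$.

3. Step 3: Find $\bar\kappa\ge0$ such that the value function of the cut-off problem satisfies
$$V(X_0+e)\ge V(X_0)+p(0)^Te-\tfrac12\bar\kappa|e|^2\qquad\forall e.$$
Together with Proposition 1(c), this gives $|p^u(0)-p(0)|^2\le2(\Lambda+\bar\kappa)D(u)$.

4. Step 4: By (17) and Proposition 1(e), the open-loop loss is at most $K\varepsilon^2$, where
$$K=C_2+4^{N-1}C_2^2\Big(1+\sqrt{2(\Lambda+\bar\kappa)}\Big)^2.$$

Under the hypotheses of Theorem 1, Step 2 succeeds for large $N$. By (6), Step 3 succeeds with $\bar\kappa=10\kappa^*(X_0)$, which is finite almost everywhere. The estimate is exponential in $N$ and should be expected to be conservative.

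## 6 | ILLUSTRATIVE EXAMPLES

### 6.1 | Smooth signals can give a first-order loss

Take $\dot x=u$, $U=[-1,1]$, $T=3$, $L_0=\frac12x^2+wu$ and $\varphi_0=0$. The twist condition holds. Let $w$ be $C^2$, with $\|w\|_{C^2}$ and $|X_0|$ small. With $\chi=x-\dot w$, integration by parts gives

$$J_0(u)=\frac12\int_0^3\chi^2dt+w(3)x(3)+\text{constant}.$$

Along the optimal trajectory, the switching function $p+w$ has derivative $-\chi$. Suppose that $\chi$ has no zero in $[0,1]$, or none in $[2,3]$. Then $u_0$ is constant and equal to $\pm1$ on an interval of length $1/2$. On that interval $|\dot\chi|\ge1/2$, with constant sign, so $\int\chi^2dt\ge1/384$. For small data this contradicts $J_0(u_0)\le J_0(0)$.

Between two zeros of $\chi$, optimality forces $\chi=0$. Hence $u_0=\ddot w$ on $[1,2]$, where $|u_0|\le1/2$. Now take $L_1=-u^2/2$ and $f_1=0$. Approximating $u_0$ weakly on $[1,2]$ by controls with values $\pm1$ shows that

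$$\Delta J(X_0,\varepsilon)\ge3\varepsilon/8.$$

The quadratic law thus fails on an open set of initial states and $C^2$ signals. By Theorem 1, adding an arbitrarily small multiple of a fractional Brownian motion restores it almost surely, for almost every $X_0$.

### 6.2 | Exceptional initial states

Take $\dot x=u$, $U=[-1,1]$, $T=1$, $L_0=u^2/2$ and $\varphi_0=-x^2$. Assumption 2 holds. For $X_0\ge0$, the control $u_0\equiv1$ is optimal. With $L_1=u$, comparison with $u\equiv-1$ gives

$$\Delta J(X_0,\varepsilon)\ge2\varepsilon-4X_0.$$

The loss is of first order at $X_0=0$. Taking $\varepsilon=4X_0$ shows that $K(X_0)\ge1/(4X_0)$ for $0<X_0\le1/4$. Thus the decay in (4) is optimal, and $K$ need not be integrable. In particular, the mean bound in Theorem 1(iii) does not follow from (ii). Its order is also optimal, since the loss integrates to at least $\varepsilon^2/2$ over $[0,1]$.

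### 6.3 | Thermal management with battery limits

In the hybrid vehicle problem of [2], the nominal state is the battery charge. The neglected state is the engine temperature, which affects only the fuel consumption. Thus $f_1=0$.

Consider this model with an on/off engine, $U=\{0\}\cup[u_{\min},u_{\max}]$, and with any $C^2$ consumption and battery maps. Impose bounds on the charge along the route and at its end, and include an arbitrarily small price as in Theorem 2. Almost surely, for almost every feasible level of the bounds, ignoring the temperature preserves feasibility and costs at most $K\varepsilon^2$.

When $f_1\ne0$, the shift in (5) cannot be omitted in general. The perturbation may push $u_0$ across an active constraint, or leave a slack of order $\varepsilon$ whose value is of the same order. This first-order effect is well known in real-time optimization [24].

## 7 | CONCLUSIONS

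For almost every initial state, the quadratic law does not require convexity in the state, uniqueness, or a second-order sufficient condition as hypotheses. The strengthened Legendre–Clebsch condition is enough. That condition, and the convexity of the control set, can in turn be replaced by an irregular signal satisfying a twist condition. With a sufficiently rough price, the law extends to state constraints in the shifted form (5).

Three questions remain open. The first concerns signals whose regularity lies between Lipschitz and $C^2$. The second is whether Theorem 2 holds under state constraints for $\eta\ge1/2$. The third is the true growth of $K$ as the amplitude of the irregular part of the signal tends to zero.

## APPENDIX A. PROOF OF PROPOSITION 1

(a) Apply Gronwall's lemma forward to $x$ and backward to $p$ for the first bound. Apply it forward to the pair $z$ for the second.

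(b) The definition of $p$ and $\delta x(0)=0$ give

$$\int_0^Tp^T\delta\dot x\,dt=\nabla\varphi_0(x^v(T))^T\delta x(T)+\int_0^T\partial_xH_0(x^v,p,v)^T\delta x\,dt+\int\delta x^Td\pi.$$

Since $L_0=H_0-p^T\dot x$ along any trajectory, the quantity $J_0(u)-J_0(v)+\int\delta x^Td\pi$ equals

$$\int_0^T\big[H_0(x^u,p,u)-H_0(x^v,p,v)-\partial_xH_0(x^v,p,v)^T\delta x\big]dt+O(|\delta x(T)|^2).$$

The integrand differs from $H_0(x^v,p,u)-H_0(x^v,p,v)$ by at most $C(1+|p|)|\delta x|(|\delta x|+|u-v|)$. The result follows from (a).

(c), (d) The linearized equation shows that the gradient of the cost with respect to $X_0$ is the initial costate, and that its gradient with respect to $\zeta$ is the costate along the disturbed trajectory. By Gronwall's lemma, this costate is bounded and depends in a Lipschitz way on $X_0$ and $\zeta$. This proves (c). Integration along the segment from $\zeta$ to $\zeta'$ proves (d).

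(e) Let $f_1^u,L_1^u,\varphi_1^u$ be the values of the perturbation along the solution of (2). By Gronwall's lemma, the maps $u\mapsto f_1^u$ and $u\mapsto L_1^u$ are Lipschitz from $L^1$ to $L^1$, and $u\mapsto\varphi_1^u$ is Lipschitz. The constants do not depend on $k$. By (d),

$$J_\varepsilon(u)-J_0(u)=\varepsilon\Big[\int_0^T\big(L_1^u+(p^u)^Tf_1^u\big)dt+\varphi_1^u\Big]+O(\varepsilon^2).$$

Similarly,

$$g_i(t,x^u_\varepsilon)-g_i(t,x^u)=\varepsilon\,\partial_xg_i(t,x^u)\chi^u+O(\varepsilon^2),$$

where $\dot\chi^u=\partial_xf_0(x^u,u)\chi^u+f_1^u$ and $\chi^u(0)=0$. In both expansions, the coefficient of $\varepsilon$ is Lipschitz in $u\in L^1$. ∎

## APPENDIX B. PROOF OF LEMMA 1

Let $\Phi(e)$ be the middle expression in (6). It is convex and vanishes at $0$. It is nonnegative because $F\le F_j$. Its Laplacian is the measure $\nu$ translated by $-w$.

Let $\xi$ be a standard Gaussian vector. Integration by parts and convexity give

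$$r^2\mu_r(w)=\mathbb E\big[r\xi^T\nabla\Phi(r\xi)\big]\ge\mathbb E\,\Phi(r\xi).$$

For $|e|=r$, put $\xi_1=\xi^Te/r$. By Jensen's inequality given $\xi_1$, and then by convexity,

$$\mathbb E\,\Phi(r\xi)\ge\mathbb E\,\Phi(\xi_1e)\ge\Phi(e)\,\mathbb E[\xi_1\mathbf 1_{\xi_1\ge1}]\ge\Phi(e)/5.$$

Since $\Phi$ is nondecreasing along rays from $0$, this proves (6).

Next, $F(w+e)\le F_i(w)+\nabla F_i(w)^Te+\frac\Lambda2|e|^2$. Hence

$$\Phi(e)\ge\big(\nabla F_j(w)-\nabla F_i(w)\big)^Te-\big(F_i(w)-F(w)\big).$$

Maximizing over $|e|\le r$ gives (7).

Finally, (6) gives $0\le\Phi\le80\rho^2\mu_{4\rho}(w)$ on $\bar B(0,4\rho)$. By convexity, $|\nabla\Phi|\le80\rho\,\mu_{4\rho}(w)$ on $\bar B(0,3\rho)$. For $v\in E$, test $\nu$ against a cutoff that equals $1$ on $\bar B(v,r)$ and vanishes outside $\bar B(v,2r)$. One integration by parts gives

$$\nu(\bar B(v,r))\le Cr^{d-1}\rho\,\mu_{4\rho}(w).$$

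The same bound then holds for the $\nu|_E$-measure of every cube of diameter $r$. Over a grid of such cubes, the suprema of any translate of $G_r$ sum to at most $Cr^{-d}$. This proves (8). ∎

## APPENDIX C. PROOF OF LEMMA 2

Let $u_0$ minimize $H_0(y,\cdot,w)$. Put $v=w+r\xi$ and $R=R(\xi)$. Let $u$ minimize $H_0(y'',\cdot,v)$, where $y''$ is $y$ or $y'$. Since $H_0(y'',u,v)\le H_0(y'',u_0,v)$, the bound on the mixed second derivatives gives

$$H_0(y,u,w)-H_0(y,u_0,w)\le\Lambda r(1+|\xi|)|u-u_0|\le\tfrac12\gamma R\,|u-u_0|.$$

By (11) at radius $R$,

$$|u-u_0|\le10R\,\mu_R(y,w)/\gamma. \tag{C1}$$

The function $\Psi(u,v)=H_0(y',u,v)-H_0(y,u,v)$ is $\Lambda|y-y'|$-Lipschitz. The difference $h(y',v)-h(y,v)$ lies between the values of $\Psi(\cdot,v)$ at a minimizer for $y'$ and at a minimizer for $y$. Set

$$\Xi(\xi)=h(y',v)-h(y,v)-\Psi(u_0,w).$$

By (C1),

$$|\Xi(\xi)|\le C|y-y'|\,r(1+|\xi|)\big(1+\mu_R(y,w)\big).$$

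Differentiating the Gaussian kernel twice, and using $\mathbb E(|\xi|^2-d)=0$, gives

$$\mu_r(y,w)-\mu_r(y',w)=r^{-2}\,\mathbb E\big[(|\xi|^2-d)\,\Xi(\xi)\big].$$

The lemma follows. ∎

## APPENDIX D. PROOF OF LEMMA 3

We may assume $b>0$. Take $c=1+2^d$. Choose $\delta_0$ so that $c\delta\le1$ and $(1+3\delta^2)^{d/2}\le1+\delta$ for all $\delta\le\delta_0$. Define

$$P(t)=\frac{(G_r*\nu)(w(t))}{2^db},\qquad Q(t)=\frac{(G_{2r}*\nu)(w(t))}{2^db},\qquad X=P-(1+c\delta)Q.$$

Since $G_r\le2^dG_{2r}$, we have $|X|\le2^dQ\le1$, and hence $X^2\le2^dQ$.

With $R=\sigma\tau^\eta=r/\delta$, comparison of Gaussian densities gives

$$G_r*G_R\le\Big(\frac{4r^2+R^2}{r^2+R^2}\Big)^{d/2}G_{2r}*G_R\le(1+\delta)\,G_{2r}*G_R.$$

By Assumption 3, for $t\ge\tau$,

$$\mathbb E[P(t)\mid\mathcal F_{t-\tau}]\le(1+\delta)\,\mathbb E[Q(t)\mid\mathcal F_{t-\tau}].$$

Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain

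$$\mathbb E\big[e^{\delta X(t)}\mid\mathcal F_{t-\tau}\big]\le1+\delta^2(1-c+2^d)\,\mathbb E[Q(t)\mid\mathcal F_{t-\tau}]=1.$$

For $v\in[0,\tau)$, let $\Sigma_v$ be the sum of $X(t)$ over $t\in W\cap(v+\tau\mathbb Z)$. Bound the first term by $1$ and condition successively on the past for the others. This gives $\mathbb E\,e^{\delta\Sigma_v}\le e$. Since $\int_WX\,dt=\int_0^\tau\Sigma_v\,dv$, Jensen's inequality yields

$$\mathbb E\exp\Big(\frac\delta\tau\int_WX\,dt\Big)\le e.$$

By Markov's inequality, $\int_WX\,dt\le\tau/\delta^2$ with probability at least $1-e^{1-1/\delta}$. This is (12). ∎
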